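# Hiding the Losing Ballots: One Round of Shuffling Simulates Central Differential Privacy Despite Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, McMillan and Talwar [FMT21] showed that shuffled local reports nearly match the accuracy of a trusted curator for frequency estimation. How far this extends depends on whether users collude with the analyzer. If none do, every central mechanism can be implemented in one round [BEGI25]. If two thirds do, some tasks require exponentially more samples [CU21].

We show that every differentially private algorithm on $m$ samples from a finite domain $\mathcal X$ can be simulated in one round of the shuffle model while $t$ users collude. The simulation is information-theoretically $(\varepsilon,\delta)$-private and uses $t^2\cdot\mathrm{poly}(m,\log|\mathcal X|,1/\varepsilon,\log(1/\delta))$ users. With public randomness the dependence on $t$ is linear, so an inverse-polynomial fraction of the users may collude. Both qualifications are needed: the fraction must be polynomially small, and a single colluder already forces a polynomial dependence on $\log|\mathcal X|$. Our main tool performs many adaptively chosen private selections in a single round. Its communication is superpolynomial, so the equivalence we obtain is one of sample complexity.

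## 1 Introduction

This paper is about what can be learned privately from one round of anonymous messages. In the shuffle model [BEM+17, EFM+19, CSU+19], each of $n$ users encodes a record as messages, a shuffler mixes all the messages, and an analyzer sees the result. Feldman, McMillan and Talwar [FMT21] determined, up to constants, how much shuffling amplifies local privacy. They concluded that for problems such as frequency estimation a shuffler can replace the trusted curator of the central model. We ask whether it can do so for every statistical problem.

Guarantees obtained by amplification survive when some users drop out or show their messages to the analyzer, since the theorem still applies to the remaining users. This property is called *robustness* [BCJM21]. The general power of the model is understood at two extremes. Bitansky, Erabelli, Garg and Ishai [BEGI25] implement every central mechanism with privacy against the analyzer alone. Cheu and Ullman [CU21] show that when two thirds of the users may collude, agnostic learning of $d$-bit parities needs $\Omega(2^{d/2})$ users, although a curator needs $O(d)$. We know of no published general simulation that tolerates even one colluder with negligible $\delta$.

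Secure computation does not close this gap by itself. A coalition can subtract its own messages, replace them with others, and rerun the analyzer. One colluder therefore obtains the output for every value of its record and coins, and these outputs need not be jointly private. The attack applies to every one-round protocol, including the robust additive encodings of [HIKR23, BF24]. With public randomness one could hand the computation to $m$ random users and hope that none of them colludes. That leaves each user unprotected with probability about $tm^2/n^2$, which is never negligible.

We prove that the central model can nevertheless be simulated in full. Any private algorithm on $m$ samples from $\mathcal X$ can be reproduced to total variation error about $\beta$, with $(\varepsilon,\delta)$-privacy against any $t$ users, as soon as
$$n\ \ge\ t^2\cdot \mathrm{poly}\big(m,\log|\mathcal X|,1/\beta,1/\varepsilon,\log(1/\delta)\big).$$
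All users run the same randomizer, and there is no setup, shared randomness or computational assumption. With public randomness, $t^2$ improves to $t$.

The proof makes the coalition's reruns uninformative. To select a query with a large average, the users hold a long sequence of *ballots*. In each ballot they vote on one query by randomized response, and the first ballot to reach a high threshold is selected. We encode the votes so that a ballot that loses by more than $t$ reveals only that it lost. A winning ballot opens the next selection and seals almost all later ballots of the current one. Close ballots are much rarer than winning ones, so the coalition can open few branches other than the true one. This permits a deep adaptive computation in one round, and we show that such a computation suffices to imitate any private algorithm.

Section 4 shows that the form of the result is forced. With one colluder, an algorithm on just two samples can require $(\log|\mathcal X|)^{\Omega(1)}$ users. With a colluding fraction of order $\log|\mathcal X|/m$, the number of users can be polynomial in $|\mathcal X|$ itself. Section 5 gives consequences for learning and optimization.

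The protocols are not practical. A protocol with $n$ active users sends $2^{O(n^2)}$ bits. For query release with constant $\varepsilon$ and accuracy, this can be made quasi-polynomial. Whether polynomial communication is possible remains open.

| Task | Previous results | This work |
|---|---|---|
| Selection among $k$ queries | $\tilde O(\sqrt k)$ for $t\le n/2$ [CSU+19] | $t^2\log k$ [Thm. 3.2] |
| Release of $k$ queries | $\tilde O(\sqrt k)$ for $t\le n/2$ [CSU+19] | $t^2\log^2\lvert\mathcal X\rvert\log k$ [Cor. 3.5] |
| Any algorithm on $m$ samples | $t=0$ only [BEGI25] | $t^2m^6\log^3\lvert\mathcal X\rvert$ [Thm. 3.1] |

*Table 1: Number of users in one round with $t$ colluders. Accuracy and $\varepsilon$ are constant, and factors polynomial in $\log(1/\delta)$ and $\log\log|\mathcal X|$ are omitted.*

**Related work.** Beimel, Haitner, Nissim and Stemmer [BHNS20] show that *two* rounds suffice for any computation with an honest majority. For their "nested common element" problem they give both a one-round protocol and a lower bound based on rerunning the analyzer. Selection with restricted federated primitives is also the subject of recent work [AFN+26].

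Our construction borrows several ideas. Repeating a noisy test until it passes is a known method of private selection [LT19], related to the exponential mechanism [MT07]. The resilience of majority votes to small coalitions goes back to [BL85]. Our encoding of a ballot is a conditional disclosure of secrets [GIKM00], built as an additive randomized encoding [HIKR23]. It uses the standard veto by uniform noise, an erasure on collisions similar to the capped sums of [HIKR23], and a hidden common choice similar to the key agreement of [IKOS06]. The step from selection to query release is private multiplicative weights [HR10, HLM12].

## 2 Background and Preliminaries

All outputs and messages are discrete. An algorithm is *$(\varepsilon,\delta)$-differentially private* (DP) if replacing one record changes the probability of any event from $p$ to at most $e^\varepsilon p+\delta$. This holds if, for every ordered pair of neighboring datasets, the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$ under the first dataset. Perturbing all output distributions by $\eta$ in total variation (TV) increases $\delta$ by at most $(1+e^\varepsilon)\eta$.

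In a *protocol*, each user maps its record to a multiset of messages, and the analyzer receives the union. In the *plain model* all users run the same randomizer with independent coins. In the *public-coin model* of [BHNS20], users know their indices and see a common random string. This string is independent of the data and the coalition, and it is part of the adversary's view.

**Definition 2.1** (Robust privacy [BCJM21]). A protocol is *$t$-robust $(\varepsilon,\delta)$-DP* if, for every set $H\subseteq[n]$ with $|H|\ge n-t$, the union of the messages of $H$, together with any public string, is $(\varepsilon,\delta)$-DP.

We call the users in $H$ *honest*. Anything the other users do is post-processing. As usual, accuracy is required when everyone follows the protocol.

Write $D_x$ for the empirical distribution of a dataset $x$, and $q(D)$ for the mean of a function $q$ under $D$.

**Definition 2.2** (Simulation). A protocol *$\beta$-simulates* $\mathcal A\colon\mathcal X^m\to\mathcal Y$ if, on every $x\in\mathcal X^n$, its output is within TV distance $\beta$ of $\mathcal A(D_x^m)$.

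If the records are drawn independently from a distribution $D$, the output is then within $\beta+m^2/n$ of $\mathcal A(D^m)$. The protocol thus inherits every statistical guarantee of $\mathcal A$.

We use three standard tools. The first says that a shuffler can add vectors securely. Appendix B has a short proof.

**Lemma 2.3** (cf. [IKOS06]). For every $L$ and $\eta\in(0,1)$ there is a randomizer mapping $z\in\mathbb F_2^L$ to at most $L\lceil\log_2(nL/\eta)\rceil$ messages from $[L]$ with the following property. For every $H$, the union of the messages of $H$ determines $\sum_{i\in H}z_i$, and it can be sampled to TV error $\eta$ from this sum and $|H|$.

**Lemma 2.4.** Consider a sequence of events, of bounded length, revealed one at a time. Let $W$ be the number that occur, and let $\Sigma$ be the sum of their conditional probabilities given the past. Each of the inequalities $W\le2\Sigma+\lambda$ and $\Sigma\le2(W+\lambda)$ fails with probability at most $e^{-\lambda}$.

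*Proof.* We have $1+(e-1)p\le e^{2p}$ and $1-(1-1/e)p\le e^{-p/2}$. Hence $e^{W-2\Sigma}$ and $e^{\Sigma/2-W}$ have expectation at most 1, and Markov's inequality applies. ∎

The third tool views a local randomizer as a family of bounded queries [KLN+11], after clipping its likelihoods as in [FMT21].

**Lemma 2.5.** Let $\mathcal R$ be a $(1,\delta)$-DP algorithm on one record. There are a distribution $\rho$ and functions $\phi_y\colon\mathcal X\to[0,1]$ such that, for all distributions $D,D'$,
$$\mathrm{TV}(\mathcal R(D),\mathcal R(D'))\le\delta+\frac e2\,\mathbb E_{y\sim\rho}\,|\phi_y(D)-\phi_y(D')|.$$

*Proof.* Fix a record $x_0$ and let $\rho=\mathcal R(x_0)$. Define $\phi_y$ by $e\rho(y)\phi_y(x)=\min\{\Pr[\mathcal R(x)=y],\,e\rho(y)\}$. For each $x$, taking this minimum discards total mass at most $\delta$. ∎

## 3 Simulating the Central Model in the Presence of Colluders

Our main theorem is the following. Throughout, $\mathcal X$ is finite, $|\mathcal X|\ge2$, $t\ge1$, $\alpha,\beta,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

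**Theorem 3.1.** Let $\mathcal A\colon\mathcal X^m\to\mathcal Y$ be $(1,\delta_0)$-DP, with $\mathcal Y$ finite. There is
$$N=\mathrm{poly}(m,\log|\mathcal X|,1/\beta,1/\varepsilon,\log(1/\delta))$$
such that $\mathcal A$ is $(\beta+m\delta_0)$-simulated by a $t$-robust $(\varepsilon,\delta)$-DP protocol

1. in the plain model, for every $n\ge t^2N$;
2. in the public-coin model, for every $n\ge tN$.

We derive it from a theorem about adaptive selection. A *selection tree* is a complete $k$-ary tree of depth $T$ in which each edge $e$ carries a query $q_e\colon\mathcal X\to[-1,1]$. A leaf is *$\alpha$-greedy* for $x$ if, for each edge $e$ on its path, $q_e(D_x)$ is within $\alpha$ of the largest value among the edges leaving the same node.

**Theorem 3.2.** There is a constant $C$ such that the following holds. Let $\Lambda=\ln(2kT/\delta)$ and suppose that
$$n\ \ge\ \frac{C\Lambda}{\alpha}\left(Tt+\frac{T\ln(1/\delta)}{\varepsilon}+\frac1\alpha\right)^2. \tag{1}$$
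Then every selection tree has a $t$-robust $(\varepsilon,\delta)$-DP protocol in the plain model that, on every dataset, outputs an $\alpha$-greedy leaf with probability at least $1-\delta$. Each user sends $2^{O(n^2)}$ bits.

The building block is a *switch*, which opens one of two payloads according to the result of a vote. User $i$ holds a vote $v_i\in\{0,1\}$ and payloads $P_i,P_i'\in\mathbb F_2^\ell$. For a set $H$, let $V_H$ be the integer sum of its votes, and let $P_H,P_H'$ be the sums of its payloads over $\mathbb F_2$.

**Lemma 3.3** (Switch). For all integers $\ell,r\ge1$ and $1\le\theta\le n$ there is a randomized map $\mathsf{Sw}$ into $\mathbb F_2^L$, with $2\ell\le L\le2^{O(n)}r^4\ell$, such that the sums $Z_H=\sum_{i\in H}\mathsf{Sw}(v_i,P_i,P_i')$ have the following properties.

1. Except with probability $L2^{-r}$, one can decode from $Z_{[n]}$ whether $V_{[n]}\ge\theta$, together with $P_{[n]}$ if so and $P'_{[n]}$ if not.
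2. If $|H|\ge n-t$, then $Z_H$ can be sampled to TV error $L2^{-r}$ from $|H|$ and the information below.

| Status of the vote for $H$ | Condition | Information needed |
|---|---|---|
| lost | $V_H<\theta-t$ | $P_H'$ |
| close | $\theta-t\le V_H<\theta$ | $V_H,\ P_H,\ P_H'$ |
| won | $V_H\ge\theta$ | $V_H,\ P_H$ |

*Proof.* A *cell* is a vector $u=(u',u'')\in\mathbb F_2^r\times\mathbb F_2^r$, and we put $Q(u)=\langle u',u''\rangle$. For $h\ne0$, the map $u\mapsto Q(u)+Q(u+h)$ is affine and nonconstant. This gives the following fact.

> $(*)$ If $u,w$ are independent uniform cells, then $Q(u)+Q(w)$ is a uniform bit given $u+w$, unless $u+w=0$. That exception has probability $4^{-r}$.

We ignore exceptional events until the end of the proof. In the first two steps the users have distinct names $1,\dots,n$.

*Step 1: a lock.* Fix a set $S$ of $\theta$ names. Each $i\in S$ draws a uniform key bit $s_i$, and the members of $S$ run $2r4^n$ independent trials.

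In a trial, user $i$ outputs an $S\times S$ array of cells and a tag bit. It chooses row $i$ or column $i$ with equal probability, fills that line with independent uniform cells, and leaves the other cells zero. Its tag is
$$s_i+c_i+\sum_{u\text{ in its array}}Q(u).$$
If the user chose the row, then $c_i=0$. If it chose the column, then $c_i$ is a fresh uniform bit when $v_i=0$, and $c_i=\mathbf 1[i=\min S]$ when $v_i=1$.

Sum the outputs over a nonempty set $G\subseteq S$, and let $s_G=\sum_{i\in G}s_i$. Define the *reading* of a trial as the summed tag plus the sum of $Q$ over the cells of the summed array. The array and the reading together determine the tag. There are three cases.

- If all of $G$ chose rows, the reading is $s_G$.
- If all of $G$ chose columns, the reading is $s_G+\sum_{i\in G}c_i$.
- If $i$ chose its row and $j$ its column, then cell $(i,j)$ has exactly two contributions. By $(*)$, the reading is uniform and independent of the array and the keys.

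We draw three conclusions.

- **(L1)** The joint law of the summed outputs and $s_G$ depends on the votes only through whether all of $G$ voted 1.
- **(L2)** If $G=S$ and all voted 1, then $s_S$ is uniform and independent of the summed outputs. Indeed, the first two cases are equally likely, both give a uniform array, and they give opposite readings.
- **(L3)** If $G=S$ and someone voted 0, each reading equals $s_S$ independently with probability $\frac12+2^{-\theta-1}$. By Hoeffding's inequality, the majority reading is wrong with probability at most $e^{-r}$.

*Step 2: a switch for named users.* User $i$ outputs three things.

- For each $S$ of size $\theta$, it outputs a *gate*. This is a uniform vector in $\mathbb F_2^{r+\ell}$ if $i\in S$ and $v_i=0$, and is $(0^r,P_i)$ otherwise.
- For each such $S$ and each of the $\ell$ coordinates, it outputs its part of an independent lock for $S$, or zeros if $i\notin S$.
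- It outputs $P_i'$ with each coordinate masked by the sum of its key bits for that coordinate.

If $V_{[n]}\ge\theta$, some gate sums to $(0^r,P_{[n]})$. Every gate whose set contains a 0-voter has a uniform sum, which begins with $0^r$ with probability $2^{-r}$. If $V_{[n]}<\theta$, every $S$ contains a 0-voter, so (L3) recovers all the keys and hence $P'_{[n]}$.

Now sum over $H$. The law of the sum is always determined by the votes of $H$ and by $P_H$ and $P_H'$.

If $V_H<\theta-t$, every $S$ contains an honest 0-voter, because $|S\cap H|\ge\theta-t$. All gates are then uniform and independent. By (L1), only $P_H'$ affects the law of the remaining outputs.

If $V_H\ge\theta$, some $S\subseteq H$ consists of 1-voters. By (L2), its keys make the masked payload uniform and independent of everything else, so $P_H'$ does not affect the law.

*Step 3: removing the names.* The map $\mathsf{Sw}$ concatenates $\lceil re^n\rceil$ independent attempts, all with the same vote and payloads. In an attempt, the user draws a uniform name $j\in[n]$ and computes the output of Step 2 under that name. For each bit of this output it appends $n$ cells, of which the $j$-th is a fresh uniform $u$ and the rest are zero, and it adds $Q(u)$ to the bit. It also appends the $j$-th unit vector of $\mathbb F_2^n$.

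The $n$ names are distinct exactly when the unit vectors sum to the all-ones vector. This has probability $n!/n^n\ge e^{-n}$, so it happens in some attempt except with probability $e^{-r}$. In that attempt each appended cell has one contributor. The masks can then be removed, and Step 2 gives property 1.

For property 2, consider one attempt. If two honest users share a name, then $(*)$ makes all the masked bits uniform and independent, and the attempt can be sampled from the names alone. Otherwise it can be sampled from the set of honest names and the honest sum of Step 2. The names are assigned uniformly, so the law of the pattern of votes on these names depends only on $V_H$. This gives the table.

We have used fewer than $L$ exceptional events, each of probability at most $2^{-r}$. Step 2 has length $2^{O(n)}r^2\ell$, and Step 3 multiplies this by $2^{O(n)}r^2$. ∎

We next fix the votes. Under assumption (1), set
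$$\zeta=\sqrt{\frac{12\Lambda}{\alpha n}},\qquad \theta=\left\lceil\frac n2+\zeta n\right\rceil,\qquad \kappa=\frac1{32T}.$$
Then $\zeta^2n=12\Lambda/\alpha\ge1$, and
$$\zeta\le c\left(Tt+\frac{T\ln(1/\delta)}\varepsilon+\frac1\alpha\right)^{-1}, \tag{2}$$
where $c=\sqrt{12/C}$ is as small a constant as we wish. In a *ballot on $q$*, user $i$ independently votes 1 with probability $(1+\zeta q(x_i))/2$.

**Lemma 3.4.** Fix a dataset $x$, and let $p(q)=\Pr[V_{[n]}\ge\theta]$ in a ballot on $q$.

- (a) For every $H$ with $|H|\ge n-t$, we have $\Pr[\text{won}]\le\kappa/k$ and $\Pr[\text{close}]\le\kappa\Pr[\text{won}]$.
- (b) $p(q)\ge e^{-O(\zeta^2n)}$.
- (c) If $q'(D_x)\le q(D_x)-\alpha$, then $p(q')\le e^{-3\Lambda}p(q)$.

These are elementary estimates for sums of independent bits, and we prove them in Appendix A.

*Proof of Theorem 3.2.*

**The protocol.** A *sweep* at a node consists of one ballot on each of its $k$ outgoing queries, in a fixed order. Each node has $R$ sweeps. By Lemma 3.4(b), we can choose $R=e^{O(\zeta^2n)}$ so that some ballot reaches $\theta$ except with probability $\delta/(4T)$.

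Divide the sweeps into consecutive *blocks*. A block preceded by $s$ sweeps contains $1+\lfloor\kappa s\rfloor$ sweeps, and the last block may be shorter. There are $O(\kappa^{-1}\ln R)=O(T\zeta^2n)$ blocks.

> **Algorithm 1:** $\mathsf{Enc}(\nu,b)$, run by each user, for a node $\nu$ and a block number $b$.
>
> 1. If $\nu$ is a leaf or there is no block $b$, return the bit 0.
> 2. Compute $\mathsf{Enc}(\nu,b+1)$ and split it into uniformly random additive shares $P'_\tau$, one for each ballot $\tau$ of block $b$.
> 3. For each ballot $\tau$ of block $b$, draw a vote $v_\tau$ and compute $P_\tau=\mathsf{Enc}(\nu',1)$, where $\nu'$ is the child that $\tau$ votes on. Every call uses fresh randomness.
> 4. Return the concatenation of the vectors $\mathsf{Sw}(v_\tau,P_\tau,P'_\tau)$, with payloads padded to equal length and $r=n^3$.

Each user sends $\mathsf{Enc}(\text{root},1)$ through Lemma 2.3 with $\eta=2^{-n}$. The analyzer decodes the switches of the first block. If some ballot reached $\theta$, it takes the first one and continues with its payload, which is the summed encoding of the corresponding child. Otherwise it adds up the shares and continues with the next block.

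The recursion has depth $O(T^2\zeta^2n)=O(n)$. Each level multiplies the length by at most $kR\,2^{O(n)}r^4=2^{O(n)}$. Hence the lengths of all the switches add up to $2^{O(n^2)}$. For $C$ large, the errors in Lemma 3.3 therefore add up to at most $2^{-n}\le\delta/100$.

**Accuracy.** At a node, let $q^*$ be the outgoing query with the largest mean. The first ballot to reach $\theta$ is on $q$ with probability at most
$$\sum_{s\ge0}(1-p(q^*))^s\,p(q)=\frac{p(q)}{p(q^*)}.$$
By Lemma 3.4(c) and a union bound along the path, the protocol fails with probability at most $kTe^{-3\Lambda}+\delta/4+2^{-n}\le\delta$.

**What the honest messages reveal.** Fix $H$ with $|H|\ge n-t$. Call a ballot *live* if it is close or won for $H$. We define a *transcript* by exploring the recursion, starting with a visit to the root.

A *visit* examines the blocks of its node in order, and stops after the first block that contains a won ballot. For each examined ballot, the transcript records $V_H$ if the ballot is live and the word "lost" otherwise. Each live ballot starts a visit to its own copy of the child, unless the child is a leaf.

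We claim that, up to the errors already counted, the honest sum of the encodings can be sampled from the transcript. Fix all the votes and argue by induction on the recursion. By Lemma 3.3, the switches of a block can be sampled from:

- the statuses and counts recorded for the block;
- the honest sums of $P_\tau$ for the live ballots;
- the honest sums of $P'_\tau$ for the ballots that were not won.

The second item is available by induction. The honest sums of all the shares $P'_\tau$ are uniform subject to adding up to the honest sum of the next block. If some ballot was won, one share is omitted, so the shares we need are independent and uniform. Otherwise the visit continues to the next block, whose honest sum is available by induction. This proves the claim.

By Lemma 2.3, the honest messages can thus be sampled from the transcript to TV error $2\cdot2^{-n}$. It remains to show that the transcript is $(\varepsilon,\delta/2)$-DP.

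**Few ballots are live.** Reveal the examined ballots one at a time, in depth-first order. Call a ballot *early* if no previous ballot of the same visit was won, and *late* otherwise. A live ballot is *primary* if it is early and won, and *extra* otherwise.

Let $W_1$ and $W_2$ count the primary and the extra ballots. Let $\Sigma_1$ and $\Sigma_2$ be the corresponding sums of conditional probabilities, and let $M$ be the number of visits.

Each visit has at most one primary ballot. Following primary ballots splits the visits into chains of length at most $T$, and each chain starts at the root or at an extra ballot. Hence
$$W_1\le M\le T(1+W_2). \tag{3}$$

Consider one visit, and let $\sigma$ be the expected number of won ballots in one of its sweeps. By Lemma 3.4(a), $\sigma\le\kappa$. Suppose that $s$ sweeps precede its last examined block. All their ballots are early, so the visit contributes some amount $a\ge s\sigma$ to $\Sigma_1$.

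By Lemma 3.4(a) again, its early ballots contribute at most $\kappa a$ to $\Sigma_2$. Its late ballots lie in the last block and contribute at most $2(1+\kappa s)\sigma\le2\kappa+2\kappa a$. Summing over the visits gives
$$\Sigma_2\le3\kappa\Sigma_1+2\kappa M. \tag{4}$$

Let $\lambda=\ln(4/\delta)$. By Lemma 2.4 and (3), except with probability $\delta/2$,
$$\Sigma_1\le2(M+\lambda)\qquad\text{and}\qquad W_2\le2\Sigma_2+\lambda.$$
On this event, (4) gives $\Sigma_2\le8\kappa M+\lambda$, so $W_2\le M/(2T)+3\lambda$. Substituting in (3) yields $M\le8T\lambda$, and therefore
$$W_1+W_2\le15T\lambda,\qquad\Sigma_1+\Sigma_2\le21T\lambda. \tag{5}$$

**Privacy loss.** Replace one honest record. The next ballot to be examined is determined by the transcript so far, so the log-likelihood ratio is a sum over the examined ballots.

In each ballot, the probability of any outcome changes by a factor of at most $\frac{1+\zeta}{1-\zeta}\le1+3\zeta$. A live ballot thus contributes at most $3\zeta$. Suppose a ballot is live with probability $p$ under the original dataset and $p'$ under the new one. Lemma 3.4(a) gives $p'\le1/2$, so if the ballot is lost it contributes
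$$\ln\frac{1-p}{1-p'}\le\frac{p'-p}{1-p'}\le6\zeta p.$$
The values $p$ of the examined ballots add up to $\Sigma_1+\Sigma_2$. By (5), except with probability $\delta/2$ the total is at most $171\zeta T\lambda$. By (2), this is at most $\varepsilon$. ∎

### 3.1 Generalization to Arbitrary Private Algorithms

Adaptive selection first gives synthetic data.

**Corollary 3.5.** Let $f_1,\dots,f_k\colon\mathcal X\to[0,1]$, and suppose that, for a large enough constant $C'$,
$$n\ge C'\left(t+\frac{\ln(1/\delta)}\varepsilon\right)^2\frac{\ln^2|\mathcal X|}{\alpha^5}\,\ln\frac{2k\ln|\mathcal X|}{\alpha\delta}.$$
Then there is a $t$-robust $(\varepsilon,\delta)$-DP protocol in the plain model that, with probability at least $1-\delta$, outputs a distribution $\hat D$ with $\max_j|f_j(\hat D)-f_j(D_x)|\le\alpha$.

*Proof.* Take $T=\lceil2\ln|\mathcal X|/\alpha^2\rceil$ and $\mu=\sqrt{8\ln|\mathcal X|/T}$. To the node reached by queries $q_1,\dots,q_{s-1}$, attach the distribution $D_s\propto\exp(\mu\sum_{s'<s}q_{s'})$. Its $2k$ outgoing queries are $\pm(f_j-f_j(D_s))$.

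Apply Theorem 3.2 with accuracy $\alpha/2$, and output the average $\hat D$ of $D_1,\dots,D_T$ along the selected path. If the leaf is greedy, then for every $s$,
$$\max_j|f_j(D_x)-f_j(D_s)|\le q_s(D_x)+\alpha/2.$$
Each $q_s$ takes values in an interval of length 1, and $q_s(D_s)=0$. The regret bound for exponential weights [CL06, Theorem 2.2] therefore gives $\max_{z\in\mathcal X}\sum_sq_s(z)\le\sqrt{T\ln|\mathcal X|/2}\le\alpha T/2$. Averaging over $s$ completes the proof. ∎

The next lemma shows that suitable synthetic data is enough to run any private algorithm.

**Lemma 3.6.** Let $\mathcal A\colon\mathcal X^m\to\mathcal Y$ be $(1,\delta_0)$-DP, with $\mathcal Y$ finite. There is a family of at most $2m|\mathcal X|^{m+1}$ functions $\mathcal X\to[0,1]$ such that, whenever $D$ and $D'$ agree to within $\alpha$ on all of them,
$$\mathrm{TV}\big(\mathcal A(D^m),\mathcal A(D'^m)\big)\le m(e\alpha/2+\delta_0).$$

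*Proof.* Fix a position and values for the other $m-1$ records. Then $\mathcal A$ is a $(1,\delta_0)$-DP algorithm $\mathcal R$ on the remaining record. Take $\rho$ and $\phi_y$ from Lemma 2.5, and regard each $\phi_y$ as a vector in $\mathbb R^{\mathcal X}$.

By Carathéodory's theorem, the matrix $\mathbb E_{y\sim\rho}[\phi_y\phi_y^{\top}]$ is a convex combination of at most $|\mathcal X|^2+1$ of the matrices $\phi_y\phi_y^\top$. Put these $\phi_y$ in the family. Evaluating the quadratic form at $D-D'$ gives
$$\mathbb E_{y\sim\rho}\,(\phi_y(D)-\phi_y(D'))^2\le\alpha^2.$$
By Cauchy–Schwarz, $\mathrm{TV}(\mathcal R(D),\mathcal R(D'))\le e\alpha/2+\delta_0$.

Do this for all $m|\mathcal X|^{m-1}$ choices of the position and the other records. Then replace the $m$ samples from $D$ by samples from $D'$ one at a time. ∎

*Proof of Theorem 3.1.* For part 1, apply Corollary 3.5 to the family of Lemma 3.6, with $\alpha=\beta/(3m)$ and with $\min\{\delta,\beta/2\}$ in place of $\delta$. The analyzer runs $\mathcal A$ on $m$ samples from $\hat D$. The simulation error is at most $\beta/2+e\beta/6+m\delta_0\le\beta+m\delta_0$. The number of users required is
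$$O\left(\left(t+\frac{\ln(1/\delta)}\varepsilon\right)^2\frac{m^5\ln^2|\mathcal X|}{\beta^5}\left(m\ln|\mathcal X|+\ln\frac1{\beta\delta}\right)\right).$$

For part 2, let $t_0=\lceil\log_2(2/\delta)\rceil$. Let $n_0\ge2m^2/\beta$ be a polynomial number of users that suffices in part 1 with parameters $t_0,\varepsilon,\delta/2,\beta/2$. Given $n\ge tn_0$ users, the public string selects a uniform subset of size $n_0$, and only these users run that protocol.

The subset contains more than $t_0$ colluders with probability at most
$$\binom{n_0}{t_0+1}\left(\frac tn\right)^{t_0+1}\le\frac1{(t_0+1)!}\le\frac\delta2,$$
which proves privacy. Conditioned on having no repeated index, $m$ draws from the random subset have the same law as $m$ draws from all users. Subsampling therefore adds at most $m^2/n_0\le\beta/2$ to the simulation error. ∎

The same subsampling applies to Corollary 3.5, since Hoeffding's inequality shows that it approximately preserves all $k$ means. For constant $\alpha$ and $\varepsilon$, the resulting protocol tolerates a $1/\mathrm{polylog}(k|\mathcal X|/\delta)$ fraction of colluders and sends $\exp(\mathrm{polylog}(k|\mathcal X|/\delta))$ bits.

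## 4 Lower Bounds for Specific Algorithms

The bounds in this section hold in the public-coin model with unlimited communication. Without collusion, the number of users needed for simulation does not depend on the domain [BEGI25]. One colluder changes this.

**Theorem 4.1.** Let $\mathcal X=\{0,1\}^d\sqcup[d]$. There is a $(1,0)$-DP algorithm on two records such that every 1-robust $(1,\frac1{100n^2})$-DP protocol with $n\ge2$ users that $\frac1{100}$-simulates it has $n=\Omega(d^{1/5})$.

*Proof.* On a string $z$ followed by an index $j$, the algorithm computes the bit $z_j$. On any other pair it computes 0. It reports this bit truthfully with probability $e/(e+1)$ and flips it otherwise.

We use the fingerprinting code of Boneh and Shaw [BS98]. We may assume $n\le d/2$. The first $s=\lfloor n/2\rfloor$ users hold strings, and the others hold distinct uniformly random indices. Each coordinate has a *type* $a\in\{0,\dots,s\}$, meaning that exactly the first $a$ strings have a 1 there. We prescribe the types of the $n-s$ indexed coordinates and draw all other types independently and uniformly.

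Let $F$ be the probability that the protocol outputs 1, as a function of the prescribed types. Simulation implies
$$F(s,\dots,s)-F(0,\dots,0)\ge\frac{e-1}{e+1}\cdot\frac{s(n-s)}{n^2}-\frac2{100}\ge0.08.$$

We bound the change $\Delta$ in $F$ when the type prescribed for index holder $i$ goes from $a-1$ to $a$. Let $i$ be the colluder, and fix the other indices. Give all the remaining $d'\ge d/2$ coordinates independent uniform types. Let $h_j\in[0,1]$ be the probability of output 1 when the honest view is completed by user $i$ holding index $j$.

Let $J$ be the set of remaining coordinates of type $a-1$ or $a$. Put $\sigma_j=-1$ for type $a-1$ and $\sigma_j=1$ for type $a$. Then
$$\Delta=\frac{s+1}{d'}\ \mathbb E\sum_{j\in J}h_j\sigma_j.$$

Condition on all strings except the $a$-th. This fixes $J$ and leaves the signs $\sigma_j$ independent and uniform. If $h$ were computed after resampling the $a$-th string, the sum would have expected absolute value at most $\sqrt{|J|}$. The two datasets are neighbors, user $a$ is honest, and the sum is bounded by $|J|$. Privacy therefore bounds the true expectation by $e\sqrt{|J|}+\delta|J|$, where $\delta=1/(100n^2)$.

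Since $\mathbb E|J|=2d'/(s+1)$, we get $\Delta\le2e\sqrt{n/d}+2\delta$. At most $n^2/4$ such changes lead from $(0,\dots,0)$ to $(s,\dots,s)$. Hence $0.08\le\frac e2n^{5/2}/\sqrt d+0.005$. ∎

The colluding fraction must also be polynomially small. This follows by padding the argument of Cheu and Ullman [CU21], and we include the proof for our model.

**Proposition 4.2.** Let $\mathcal X=\{\pm1\}^d\cup\{\bot\}$ and $\gamma\in(0,1/2)$. There is a $(1,0)$-DP algorithm on $m=O(d/\gamma)$ records such that every $\lceil\gamma n\rceil$-robust $(1,\frac1{100n})$-DP protocol with $n\ge m$ users that $\frac1{100}$-simulates it has $n=\Omega(2^{d/2})$.

*Proof.* For nonempty $v\subseteq[d]$, let $\chi_v$ be the parity on $v$, with $\chi_v(\bot)=0$. The algorithm adds Laplace noise of scale 2 to $\max_v\sum_{j\le m}\chi_v(x_j)$ and accepts if the result exceeds $\gamma m/2$.

Let $U$ be uniform on the cube, and let $U_v$ be uniform on $\{\chi_v=1\}$. Give the first $t=\lceil\gamma n\rceil$ users independent records, either all from $U$ or all from $U_v$, and give the others $\bot$. Take $m$ to be a large constant times $d/\gamma$. Bernstein's inequality and a union bound over the parities show that the algorithm's acceptance probabilities in the two cases differ by at least $0.9$.

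Change the first $t$ records from $U_v$ to $U$ in order. At step $i$, take $H=\{1,\dots,i\}\cup\{t+1,\dots,n\}$. As a function of $x_i$, the view of $H$ is a $(1,\frac1{100n})$-DP algorithm that does not depend on $v$. The protocol's output is a post-processing of this view.

In Lemma 2.5, the difference $\phi_y(U_v)-\phi_y(U)$ is the Fourier coefficient of $\phi_y$ at $v$. By Parseval's identity, each step changes the output by at most $\frac1{100n}+O(2^{-d/2})$ in TV distance, on average over $v$. The $t$ steps must add up to at least $0.88$, so $t=\Omega(2^{d/2})$. ∎

These bounds leave open whether the tolerable *fraction* of colluders must decrease with $|\mathcal X|$.

## 5 Applications

### 5.1 Agnostic Learning

Let $\mathcal C$ be a finite class of classifiers. Apply Theorem 3.2 with $T=1$ and one query $\mathbf 1[c(z)=y]$ for each $c\in\mathcal C$. By Hoeffding's inequality, with probability $1-2\delta$ the selected classifier has population error within $2\alpha$ of the best in $\mathcal C$, using
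$$O\left(\frac{\log(|\mathcal C|/\delta)}\alpha\left(t+\frac{\log(1/\delta)}\varepsilon+\frac1\alpha\right)^2\right)$$
users. For $d$-bit parities with constant $\alpha$ and $\varepsilon$, this is $\mathrm{poly}(d)$ users whenever $t$ and $\log(1/\delta)$ are polynomial in $d$. The exponential separation of [CU21] therefore depends on the coalition being a substantial fraction of the users.

### 5.2 Private Stochastic Gradient Descent in One Round

The noisy gradient descent analyzed in [FMT21] is sequential, because each gradient is taken at a point determined by earlier reports. Theorem 3.1 removes this interaction. Suppose that records have $b$ bits, the final iterate is rounded to a finite set, and the algorithm is $(1,\delta_0)$-DP on $m$ samples. Then
$$t^2\cdot\mathrm{poly}(m,b,1/\beta,1/\varepsilon,\log(1/\delta))$$
users reproduce its output distribution to error $\beta+m\delta_0$ in a single $t$-robust round. No convexity or smoothness of the loss is needed.

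## A Proof of Lemma 3.4

By (2) and $\zeta^2n\ge1$, we have $1\le t\le1/\zeta\le\zeta n$. Let $V$ be a sum of $h$ independent bits, where $n-t\le h\le n$ and each bit has mean in $[\frac{1-\zeta}2,\frac{1+\zeta}2]$. Write $\pi_j=\Pr[V=j]$, and let $o_i$ be the odds of bit $i$.

Summing over the possible sets $S$ of ones gives
$$(j+1)\pi_{j+1}=\sum_{|S|=j}\Pr[\text{the set of ones is }S]\sum_{i\notin S}o_i.$$
Therefore
$$\frac{h-j}{j+1}\cdot\frac{1-\zeta}{1+\zeta}\ \le\ \frac{\pi_{j+1}}{\pi_j}\ \le\ \frac{h-j}{j+1}\cdot\frac{1+\zeta}{1-\zeta}.$$
In particular,
$$\pi_{j+1}/\pi_j=1\pm O(\zeta)\quad\text{whenever }|j-n/2|\le3\zeta n. \tag{6}$$
For $j\ge\theta$, the ratio is at most $\frac{1-2\zeta}{1+2\zeta}\cdot\frac{1+\zeta}{1-\zeta}\le1-\zeta$. By (6), all $\pi_j$ with $|j-\theta|\le1/\zeta$ agree up to a constant factor. These two facts give
$$\Omega(\pi_\theta/\zeta)\le\Pr[V\ge\theta]\le\pi_\theta/\zeta. \tag{7}$$

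**(a)** The threshold exceeds the mean of $V$ by at least $\zeta n/2$. Hoeffding's inequality gives $\Pr[V\ge\theta]\le e^{-\zeta^2n/2}\le e^{-6\Lambda}\le\kappa/k$. By (6) and (7),
$$\Pr[\theta-t\le V<\theta]=O(t\pi_\theta)=O(\zeta t)\Pr[V\ge\theta].$$
By (2), the factor $O(\zeta t)$ is at most $\kappa$.

**(b)** Let $h=n$. Hoeffding's inequality gives $\Pr[V\ge n/2-\zeta n]\ge1/2$. By (6), each of the $O(\zeta n)$ integers in $[n/2-\zeta n,\theta)$ has probability at most $e^{O(\zeta^2n)}\pi_\theta$. By (7), it follows that
$$\tfrac12\le\left(1+O(\zeta^2n)\,e^{O(\zeta^2n)}\right)\Pr[V\ge\theta].$$

**(c)** Regard $F=\Pr[V\ge\theta]$ as a function of the $n$ means $a_i$. Applying (6) to the other $n-1$ bits gives
$$\frac{\partial F}{\partial a_i}=\Pr[V-v_i=\theta-1]=(1\pm O(\zeta))\,\pi_\theta.$$
Move the means along a straight line, in unit time, from their values for $q'$ to their values for $q$. Each mean moves by at most $\zeta$, and their sum increases by at least $\zeta\alpha n/2$. By (2) and (7), the derivative of $F$ along the line is at least
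$$\pi_\theta\left(\frac{\zeta\alpha n}2-O(\zeta^2n)\right)\ \ge\ \zeta F\cdot\frac{\zeta\alpha n}4\ =\ 3\Lambda F.$$
Integrating gives $p(q)\ge e^{3\Lambda}p(q')$. ∎

## B Proof of Lemma 2.3

Let $K=\lceil\log_2(nL/\eta)\rceil$. For each coordinate $j$, the user sends $\mathrm{Bin}(K,1/2)$ copies of the message $j$, conditioned on the number of copies having parity $z_j$. The parities of the total counts give the sum.

Let $B$ be the mass function of $\mathrm{Bin}(K,1/2)$, and let $\tilde B(a)=(-1)^aB(a)$. The count for a bit $b$ has law $B+(-1)^b\tilde B$. The convolution $B*\tilde B$ has generating function $((1-y^2)/4)^K$, so its $\ell_1$ norm is $2^{-K}$. Flipping the bits of two users therefore changes the law of their total count by at most $2^{1-K}$ in TV distance.

Any two assignments of bits with the same parity differ by at most $n/2$ such flips. Over all $L$ coordinates, any two tuples of vectors with the same sum thus give message laws within $nL2^{-K}\le\eta$ of each other. To sample from the sum, run the randomizer on any tuple with that sum. ∎
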